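# Statistical and Computational Limits of Synthesizing Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generators for sparsely observed curves usually assume a dependence model, such as a copula. We study what can be achieved without one. Each of $n$ independent curves has $q\ge1$ uniformly bounded derivatives and is observed without noise at $J$ uniform random times. The loss is the average Wasserstein distance between true and synthetic $k$-dimensional marginals, where $2\le k\le J$. For $k\ge4$, the minimax rate is $n^{-1/k}+(nJ)^{-q/(kq+1)}$, up to a logarithm when $k=4$. Efficient generators are far less accurate. For fixed $J$, the best polynomial-time rate is $(\log n)^{-q-1/2}$, up to powers of $\log\log n$, under the randomized exponential time hypothesis. For $J=\lceil n^\theta\rceil$ with small $\theta>0$, it is $J^{-q-1/2}$, up to powers of $\log n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the latter assumption, no polynomial-time generator matches both the pointwise marginals and the covariance at polynomial rates for fixed $J$, although either task alone is easy. All rates are worst-case rates over the smoothness class.

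*Keywords:* Functional data, Generative model, Minimax rate, Sparse design, Statistical–computational gap

## 1 Introduction

Longitudinal studies often record each subject's trajectory at a few irregular times. Pooling across subjects recovers the mean and covariance (Yao et al., 2005), and the transition from sparse to dense sampling is well understood for the mean (Cai and Yuan, 2011). Data synthesis asks for more: a mechanism that draws complete curves with the distributional features of the real ones.

Function-space flow and diffusion models allow general dependence, but they are designed for complete or densely observed curves (Kerrigan et al., 2023; Qi et al., 2026). Tan and Zhang (2025) introduced smooth flow matching (SFM) for sparse data. SFM learns the pointwise marginals nonparametrically and joins them through a copula process. It is fast, and it is consistent under a Gaussian copula and regularity conditions. Klötergens et al. (2026) enlarge the copula family to Gaussian mixtures.

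The comparison of methods in Tan and Zhang (2025, Table 1) raises a basic question. Can a generator be nonparametric, trainable from sparse data, and computationally efficient at the same time? Sparse data do not identify the whole law of a curve. They do identify its low-dimensional marginals, so one may hope to generate curves that reproduce those accurately.

We show that this hope is statistically justified but computationally false under standard complexity assumptions. Table 1 summarizes the rates.

**Table 1.** Worst-case errors for $k$-dimensional marginals. Powers of $\log n$ are omitted, or powers of $\log\log n$ in the logarithmic entry.

| Generator | Fixed $J$ | $J=\lceil n^\theta\rceil$, $0<\theta<\frac1{(k+1)(2q+1)}$ |
|---|---|---|
| Best with unlimited time ($k\ge4$) | $n^{-q/(kq+1)}$ | $(nJ)^{-q/(kq+1)}$ |
| Best in polynomial time ($k\ge2$) | $(\log n)^{-q-1/2}$ | $J^{-q-1/2}$ |
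| Assumption for its lower bound | Randomized ETH | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Reproducing individually imputed curves | At least a constant | At least $J^{-q}$ |

The closest earlier hardness results concern discrete distributions. It is hard to decide whether given correlations are feasible (Pitowsky, 1991), to fit a graphical model to feasible marginals (Bresler et al., 2014), and to build a sampler that matches listed moments (Kurkin et al., 2026; Crognaletti et al., 2026). Under cryptographic assumptions, generation from complete samples can be hard when privacy is required (Ullman and Vadhan, 2011) or when the full distribution must be learned (Risteski and Vuong, 2026). Jain et al. (2019) obtain a tight trade-off between time and accuracy for Ising free energies.

Our problem differs in three ways. The input is a random sample, which a reduction must simulate. The curves are smooth, so fine detail has small amplitude. The loss averages over all pairs of times, so a sparse list of constraints has little weight. We determine the exponent that results from these effects, and we give an algorithm that attains it.

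Section 2 sets up the problem. Section 3 gives the statistical rate, Section 4 the algorithm, and Section 5 the computational lower bound. Section 6 discusses scope. Proofs are in the Appendix.

## 2 Synthesis without a Copula Model

Fix integers $q\ge1$ and $k\ge2$. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $q$ and $k$. Write $W_p$ for the Wasserstein distance, using the $\ell^1$ norm on $\mathbb R^k$.

Let $\mathcal F_q(C)$ consist of the functions $x$ on $[0,1]$ with $x^{(q-1)}$ Lipschitz and $\|x^{(i)}\|_\infty\le C$ for $0\le i\le q$. Put $\mathcal F_q=\mathcal F_q(1)$, and let $\mathcal P_q$ be the set of all probability laws on $\mathcal F_q$.

We also fix a bump function $\chi:\mathbb R\to[0,1]$. It is $C^q$ and piecewise polynomial with rational coefficients. It vanishes outside $[0,1]$ and equals one on its *plateau* $[1/4,3/4]$.

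### 2.1 Sampling Model and Loss

We observe
$$\{(T_{ij},X_i(T_{ij})):i\le n,\ j\le J\},\qquad J\ge k,$$
where $X_i\sim P\in\mathcal P_q$ and $T_{ij}\sim\mathrm{Unif}[0,1]$ are all independent.

The law $P$ is not identified. For example, place $J+1$ disjoint bumps with random signs. Conditioning the product of the signs to be $1$ or to be $-1$ gives the same observations in law. We therefore use a loss that involves only identified quantities.

**Definition 1 (Marginal Wasserstein Loss).** Let $P_{\boldsymbol t}$ be the law of $(X(t_1),\ldots,X(t_k))$. Define
$$D_k(P,Q)=\int_{[0,1]^k}W_1(P_{\boldsymbol t},Q_{\boldsymbol t})\,d\boldsymbol t .$$

We have $D_2\le D_k$, and $D_k$ is at most $k$ times the $\mathcal L^2$ path-space Wasserstein distance used for SFM. Writing $C_P$ for the covariance function, we also consider
$$\mathcal E_{\rm mar}(P,Q)=\Big\{\int_0^1W_2^2(P_t,Q_t)\,dt\Big\}^{1/2},\qquad \mathcal E_{\rm cov}(P,Q)=\iint|C_P-C_Q|.$$

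### 2.2 Generators

A *generator* is a randomized algorithm that is trained on the data and then draws curves. Let $\hat Q$ be the law of a draw given the trained state, and put
$$\mathcal R_k=\sup_{P\in\mathcal P_q}\mathbb E D_k(P,\hat Q).$$

The running time covers training, drawing one curve, and evaluating it at a point. Real inputs are read digit by digit. Evaluation to $p$ digits may cost an extra factor polynomial in $p$. Our lower bounds allow arbitrarily rough synthetic curves.

## 3 Statistical Limit of Synthesis

**Theorem 1 (Minimax Rate from Sparse to Dense Designs).** Let $J\ge k\ge2$ and
$$\rho=n^{-1/k}+(nJ)^{-q/(kq+1)}.$$

(a) Every generator has $\mathcal R_k\gtrsim\rho$.

(b) There is a generator with curves in $\mathcal F_q$ for which
$$\mathcal R_k\lesssim\begin{cases}\rho,&k\ge5,\\ \rho\log(nJ),&k=4,\\ n^{-1/k}\log(2n)+(nJ)^{-q/(4q+1)},&k=2,3.\end{cases}$$

The target has $k$ time arguments, yet the effective dimension is $k+1/q$ rather than $k+k/q$. The reason is that all its marginals come from one process. They can be approximated simultaneously by a small mixture of curves, and each curve has only one time argument.

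**Remark 1 (Privacy).** For fixed $J$ and any fixed privacy budget, the rates in (b) are also attained under pure subject-level differential privacy. The constants then depend on $J$ and the budget. See Appendix A.1.

## 4 Generation by Curve Completion

Our algorithm completes one subject's record at a time. Each completion is chosen to satisfy a *critic*, a test function built from the errors made so far.

Fix an integer $r$, the number of visits used in a completion, and put $\varepsilon=r^{-q-1/2}$. Let $M$ be the smallest power of two with $M\ge1/\varepsilon$. Divide $[0,1)$ into $M$ equal half-open cells, and let $\mathcal G=M^{-1}\mathbb Z\cap[-C_0,C_0]$ for a large constant $C_0$.

Each visit is recorded as its cell and its value rounded down to $\mathcal G$. The *trace* $\bar x(j)$ of a curve is its value at the left endpoint of cell $j$, rounded in the same way.

Let $\Omega=([M]\times\mathcal G)^k$. The set of critics is the polytope $\Lambda$ of functions $f:\Omega\to[-kC_0,kC_0]$ that are 1-Lipschitz in the values for each fixed tuple of cells. A critic gives a curve the score
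$$F_f(x)=M^{-k}\sum_{j_1,\ldots,j_k}f\big((j_1,\bar x(j_1)),\ldots,(j_k,\bar x(j_k))\big)=:\langle f,\mu_x\rangle ,$$
where $\mu_x$ is a probability vector on $\Omega$.

Lemma S1 provides the completion step. From $r$ random visits to $x$, it finds a curve whose score differs from $F_f(x)$ by about $r^{-q-1/2}$. This is possible even though $x$ itself can be recovered only to accuracy $r^{-q}$.

**Algorithm 1 (Marginal Matching by Completion).** Put $n_0=r^{(k+1)(2q+1)}$. For $i=1,\ldots,n_0$:

1. Let $f_i$ be the Euclidean projection of $M^{-1}\sum_{l<i}(e_l-\mu_{x_l})$ onto $\Lambda$.
2. Let $e_i$ be the point mass on $\Omega$ given by the first $k$ visits of subject $i$.
3. Obtain $x_i$ by applying Lemma S1 with critic $f_i$ in one of two ways.
   - *Real visits:* complete the first $r$ visits of subject $i$.
   - *Virtual visits:* draw $r$ uniform times, complete all $|\mathcal G|^r$ possible records at those times, and keep the curve with the largest score.

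Output the uniform law on $x_1,\ldots,x_{n_0}$.

**Theorem 2 (Accuracy and Running Time).** Let $r\ge C$ and $n\ge r^{(k+1)(2q+1)}$. Algorithm 1 attains
$$\mathcal R_k\lesssim r^{-q-1/2}(\log r)^{q+2}$$
in each of the following forms:

(a) for $J\ge r$, in time $r^{C}$, generating step functions;

(b) for $J\ge r$, in time $\exp(C\log^2r)$, generating splines in $\mathcal F_q(C)$;

(c) for any $J\ge k$, in time $\exp(Cr\log r)$, generating splines in $\mathcal F_q(C)$.

The outer loop is the usual no-regret method for games (Freund and Schapire, 1999). Virtual visits follow the exhaustive sampling idea of Arora et al. (1999). The completion step adapts the rounding of linear programs on trees (Garg et al., 2000; Li et al., 2024).

**Remark 2 (Comparison to Imputation).** Suppose each record is imputed on its own and a generator reproduces the law of the imputed curves exactly. Let $P$ be the point mass at $cJ^{-q}\sum_{j\le2J}\pm\chi(2Jt-j+1)$. Each record misses at least half of the signs. Averaging over the signs shows that $\mathcal R_k\gtrsim J^{-q}$. When $r=J$ is allowed, Theorem 2 improves on this by nearly a factor $\sqrt J$.

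## 5 Computational Limit of Synthesis

The randomized *exponential time hypothesis* (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3SAT with $m$ clauses in time $2^{cm}$. The formulation in terms of clauses follows from Impagliazzo et al. (2001).

**Assumption 1.** The number of visits $J=J(n)\ge2$ and the exponent $b=b(n)$ are nondecreasing integer sequences with $2^b\ge nJ$. They are computable in time $2^{O(b)}$ and grow by at most a bounded factor from $n$ to $n+1$.

**Theorem 3 (Computational Lower Bound).** Suppose Assumption 1 and randomized ETH hold. Put
$$r=J+b,\qquad \lambda=\min(J,\log n)\log r .$$
For a constant $C=C(q)$, no generator with running time $2^b$ has either of the following properties for all large $n$:

(i) $\mathcal R_2\le r^{-q-1/2}\lambda^{-C}$;

(ii) for every $P\in\mathcal P_q$, both $\mathbb E\,\mathcal E_{\rm mar}(P,\hat Q)\le r^{-q}\lambda^{-C}$ and $\mathbb E\,\mathcal E_{\rm cov}(P,\hat Q)\le r^{-2q-1/2}\lambda^{-C}$.

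If $J=\lceil n^\theta\rceil$ with $\theta>0$ and the running time is polynomial in $n$, the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ can replace ETH.

**Corollary 1 (Optimal Polynomial-Time Rates).** Let $k\ge2$.

(a) For fixed $J\ge k$, under randomized ETH, the optimal polynomial-time rate for $\mathcal R_k$ is $(\log n)^{-q-1/2}$, up to powers of $\log\log n$.

(b) Let $J=\lceil n^\theta\rceil$ with $0<\theta<\{(k+1)(2q+1)\}^{-1}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal polynomial-time rate is $J^{-q-1/2}$, up to powers of $\log n$.

In both cases, the minimax risk is smaller by a power of $n$.

The upper bounds are Theorem 2(c) with $r=\lfloor\log n/\log\log n\rfloor$ and Theorem 2(a) with $r=J$. The remaining claims follow from Theorems 1 and 3 and $D_2\le D_k$.

**Remark 3 (Marginals or Covariance, but Not Both).** Fix $J\ge2$. Binned empirical quantile functions, evaluated at a common uniform variable, give a fast generator with polynomially small $\mathcal E_{\rm mar}$. A Gaussian process with a binned empirical covariance, projected onto the positive semidefinite cone, does the same for $\mathcal E_{\rm cov}$. The generator of Theorem 1 achieves both, because $\mathcal E_{\rm mar}^2$ and $\mathcal E_{\rm cov}$ are at most $2D_2$ on $\mathcal P_q$.

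No polynomial-time generator achieves both unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Otherwise, by discarding visits, it would contradict Theorem 3(ii) for small $\theta$.

The proof of Theorem 3 hides a satisfying assignment in a random curve. Secret sharing makes sparse records simulable without the assignment. This follows zero-knowledge PCPs (Kilian et al., 1997), private circuits (Ishai et al., 2003), and the reduction of noisy leakage to random probing (Duc et al., 2014).

The sharp exponent needs a further step. We split the encoded vector into two Gaussian shares and store them in mutually unbiased bases. This spreads about $m$ sparse constraints over about $m^2$ covariances of size $m^{-1/2}$, while the records remain simulable.

## 6 Discussions

Theorems 2 and 3 show that visits and computation are nearly interchangeable. Given enough subjects, accuracy is governed by $J+\log(\text{running time})$, up to the factors in those theorems. They also give a reason for dependence models beyond identification: under our complexity assumptions, efficient generation at polynomial rates from boundedly many visits requires more than smooth paths.

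The lower bounds are worst-case statements. The hard laws have atoms and are not Gaussian copula processes, so the bounds do not conflict with the consistency of SFM. The upper bounds assume noiseless values, uniform times and an almost sure derivative bound, which excludes nondegenerate Gaussian processes. The algorithms are not tuned for practice.

Three questions remain open: the exact statistical rate for $k=2,3$, the polynomial-time rate for larger $\theta$, and whether Theorem 2(b) can be achieved in polynomial time.

## A Theoretical Proofs

### A.1 Proof of Theorem 1

**Lower bound.** Let $\delta=c\max\{n^{-1/k},(nJ)^{-q/(kq+1)}\}$ and $m=\lceil\delta^{-1/q}\rceil$. For $\vartheta\in\Theta=(\delta\mathbb Z)^k\cap[0,c_0]^k$, define
$$x_\vartheta(t)=\sum_{i=1}^k\vartheta_it^{i-1}+c_1\delta\sum_{j=1}^m\omega_{\vartheta j}\chi(mt-j+1),$$
where the $\omega_{\vartheta j}$ are independent uniform signs. For small $c_0,c_1$, these curves lie in $\mathcal F_q$. Let $P$ be uniform on them.

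Fix $\boldsymbol t$ whose coordinates are at least $c_2$ apart and whose first coordinate lies on the plateau of some bump $j$. For small $c_2$, such tuples have measure at least $1/4$. Their Vandermonde matrices have uniformly bounded inverses.

Let $B_\vartheta$ be the open ball of radius $c_1\delta$ about $x_\vartheta(\boldsymbol t)$. Let $B'_\vartheta$ be the corresponding ball after flipping $\omega_{\vartheta j}$. For small $c_1$, all $2|\Theta|$ balls are disjoint.

Call $\vartheta$ *unseen* if no subject with curve $x_\vartheta$ has a visit in bump $j$. Each $\vartheta$ is seen with probability at most $(n/|\Theta|)\min(1,J/m)$, which is at most $1/4$ for small $c$. So the centers of the unseen balls $B_\vartheta$ carry expected $P_{\boldsymbol t}$-mass at least $3/4$.

Flipping an unseen sign leaves the data unchanged. Therefore
$$\mathbb E\sum_{\vartheta\text{ unseen}}\hat Q_{\boldsymbol t}(B_\vartheta)=\mathbb E\sum_{\vartheta\text{ unseen}}\hat Q_{\boldsymbol t}(B'_\vartheta)\le\frac12 .$$
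The excess mass must travel a distance of at least $c_1\delta$. Hence $\mathbb EW_1(P_{\boldsymbol t},\hat Q_{\boldsymbol t})\ge c_1\delta/4$, and integrating over $\boldsymbol t$ proves (a).

**Decomposition by scale.** Let $\boldsymbol T,\boldsymbol U$ be independent and uniform on $[0,1]^k$. Let $d_\eta(P,Q)$ be the total variation distance between the laws of $(\boldsymbol T,X(\boldsymbol T)+\eta\boldsymbol U)$ under $P$ and $Q$.

For laws $\mu,\nu$ on $[-1,1]^k$ and $0<\epsilon\le1$, the dyadic transport bound (Weed and Bach, 2019, Proposition 1) gives
$$W_1(\mu,\nu)\lesssim\epsilon+\sum_\eta\eta\sum_{S}|\mu(S)-\nu(S)|.$$
Here $\eta$ runs over powers of two in $[\epsilon,1]$, and $S$ runs over the cubes of side $\eta$ in any translate of the dyadic grid. Averaging over the translate and over $\boldsymbol t$ yields
$$D_k(P,Q)\lesssim\epsilon+\sum_\eta\eta\,d_\eta(P,Q).\tag{1}$$

Only $O(\eta^{-k})$ cubes carry mass. So the empirical law $P^{(K)}$ of $K$ independent curves satisfies
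$$\mathbb E\,d_\eta(P^{(K)},P)\lesssim(\eta^{-k}/K)^{1/2}.\tag{2}$$
Taking $\epsilon=n^{-1/k}$ in (1) gives $\mathbb ED_k(P^{(n)},P)\lesssim n^{-1/k}$, with an extra factor $\log(2n)$ if $k=2$. It remains to estimate $P^{(n)}$, the empirical law of $X_1,\ldots,X_n$.

**Entropy.** We use Maurey's sampling argument. The logarithm of the size of a smallest sup-norm $u$-net of $\mathcal F_q$ is $O(u^{-1/q})$ (Kolmogorov and Tikhomirov, 1959).

Let $0<\tau\le1$. By (2), every law in $\mathcal P_q$ is within $C\tau$ in $d_\eta$ of a uniform law on $\lceil\eta^{-k}\tau^{-2}\rceil$ curves. Moving each curve by at most $\eta\tau$ changes $d_\eta$ by at most $k\tau$. Hence $\mathcal P_q$ has a $C\tau$-net $\mathcal N_\eta$ in $d_\eta$ with
$$\log|\mathcal N_\eta|\lesssim\eta^{-k}\tau^{-2}(\eta\tau)^{-1/q}.$$

Now set
$$N=n\lfloor J/k\rfloor,\qquad\epsilon=N^{-q/(kq+1)},\qquad\tau=\tau_\eta=(\epsilon/\eta)^{(kq+1)/(4q+1)}.$$
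The entropy bound becomes $\log|\mathcal N_\eta|\lesssim N\tau_\eta^2$.

**Estimation.** Split the records into $N$ disjoint $k$-tuples, and add independent copies of $\eta\boldsymbol U$ to their values. Given the curves, these $N$ points are independent. Their average law is the one induced by $P^{(n)}$.

We apply the minimum distance method of Yatracos (1985). For each ordered pair in $\mathcal N_\eta$, form the set where the first induced density exceeds the second. Score a candidate by its largest deviation from the empirical frequencies of these sets, and let $Q_\eta$ minimize the score.

Let $Z$ be the score of $P^{(n)}$. The triangle inequality gives
$$d_\eta(Q_\eta,P^{(n)})\le3\min_{Q\in\mathcal N_\eta}d_\eta(Q,P^{(n)})+2Z .$$
Hoeffding's inequality and a union bound give $\mathbb EZ\lesssim\tau_\eta$.

Choose $\hat Q\in\mathcal P_q$ to minimize $\sum_\eta\eta\,d_\eta(Q,Q_\eta)$ to within $\epsilon$. Since $P^{(n)}$ is a candidate, (1) implies
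$$\mathbb ED_k(P^{(n)},\hat Q)\lesssim\epsilon+\sum_\eta\eta\tau_\eta=\epsilon+\epsilon\sum_\eta(\epsilon/\eta)^{q(k-4)/(4q+1)}.$$
This is $O(\epsilon)$ for $k\ge5$, $O(\epsilon\log(nJ))$ for $k=4$, and $O(N^{-q/(4q+1)})$ for $k<4$. Part (b) follows.

**Privacy.** Replacing one subject changes each score by at most $1/n$. For a total budget $\pi$, select $Q_\eta$ by the exponential mechanism (McSherry and Talwar, 2007) with budget $c\pi\tau_\eta$. These budgets sum to at most $\pi$. The expected excess score is $O\{N\tau_\eta^2/(n\pi\tau_\eta)\}=O(J\tau_\eta/\pi)$. The choice of $\hat Q$ uses only the $Q_\eta$, which proves Remark 1. ∎

### A.2 Proof of Theorem 2

All curves involved are within $C\varepsilon$ of their traces. Apply Kantorovich duality in each tuple of cells, and combine the optimal potentials into one critic. With $p=\mathbb Ee_1$, this gives
$$D_k(P,\hat Q)\le C\varepsilon+\max_{f\in\Lambda}\Big\langle f,\ p-\frac1{n_0}\sum_i\mu_{x_i}\Big\rangle .$$

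We have $|\Omega|\lesssim\varepsilon^{-2k}$ and $n_0=\varepsilon^{-2k-2}$. Therefore
$$\mathbb E\Big\|p-\frac1{n_0}\sum_ie_i\Big\|_1\le(|\Omega|/n_0)^{1/2}\lesssim\varepsilon .$$

Put $g_i=e_i-\mu_{x_i}$, so that $\|g_i\|_2^2\le2$. Step 1 of the algorithm is follow-the-regularized-leader with penalty $M\|f\|_2^2/2$. Its regret bound (Shalev-Shwartz, 2012, Theorem 2.11) gives, for every $f\in\Lambda$,
$$\frac1{n_0}\sum_i\langle f-f_i,g_i\rangle\le\frac{M\|f\|_2^2}{2n_0}+\frac2M\lesssim\varepsilon .$$

It remains to bound $\mathbb E\langle f_i,g_i\rangle$. Condition on the earlier rounds, which fix $f_i$. Then
$$\mathbb E\langle f_i,g_i\rangle=\mathbb E\{F_{f_i}(X_i)-F_{f_i}(x_i)\}+O(\varepsilon).$$
With real visits, Lemma S1 bounds this by $C\varepsilon(\log r)^{q+2}$. With virtual visits, one enumerated record is that of a maximizer of $F_{f_i}$ over $\mathcal F_q$. Applying Lemma S1 to that curve gives the same bound.

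Each projection is a convex quadratic program of bit size $r^{O(1)}$, so it takes polynomial time (Kozlov et al., 1980). The running times now follow from Lemma S1 and $|\mathcal G|^r\le\exp(Cr\log r)$. ∎

### A.3 Proof of Theorem 3

We use the quasilinear PCP theorem in bounded-occurrence form (Dinur, 2007; Papadimitriou and Yannakakis, 1991). There are absolute constants $d,\gamma>0$ and a polynomial-time map with the following properties. It sends a 3SAT formula with $m_0$ clauses to one with $m_1\le m_0(\log m_0)^{O(1)}$ clauses, in which each variable occurs at most $d$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates more than $2\gamma m_1$ output clauses.

Suppose a generator has property (i) or (ii). We use it to decide satisfiability.

**Choice of parameters.** Under ETH, take the largest $n$ with $r(n)\le m_0/\log m_0$. By Assumption 1, $r$ is then of order $m_0/\log m_0$. For the last assertion of the theorem, take instead $n$ polynomial in $m_0$ with $J\ge m_1$.

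Set
$$\kappa=\min\{J,\lceil\log_2(100nr^3)\rceil\},$$
and let $m$ be the smallest power of four that is at least $\max(m_1,12\kappa r)$. Put $\ell=\kappa\log m$. For large $m_0$,
$$m\le r^3,\qquad m\le r\lambda^{O(1)},\qquad\ell\le\lambda^{O(1)}.\tag{3}$$

Pad the formula to $m$ clauses, using as many disjoint copies as fit and then clauses on fresh variables. In the unsatisfiable case, every assignment violates more than $\gamma m$ clauses.

Let $Aw=\boldsymbol c$ be the system from Lemma S2, which has $L\asymp\kappa^4$ unknowns per clause. Arrange the unknowns in $L$ blocks of length $m$, each holding one unknown from every clause.

**The hard law.** Suppose the formula is satisfiable, and let $w$ be the random solution from Lemma S2.

Let $H$ be an orthogonal $4\times4$ matrix with entries $\pm1/2$ and positive first row. Put $H'=\mathrm{diag}(-1,1,1,1)H$. Then $H^\top H'=I-\frac12\boldsymbol 1\boldsymbol 1^\top$ also has entries $\pm1/2$. Their tensor powers are orthogonal $m\times m$ matrices $H_1,H_2$ such that $H_1$, $H_2$ and $H_1^\top H_2$ have entries $\pm m^{-1/2}$.

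Draw a diagonal matrix $\Sigma$ of independent uniform signs, once for all subjects. Put
$$U_i=\Sigma(I_L\otimes H_i),\qquad G=U_1^\top U_2,\qquad V=4L.$$
For a fresh standard Gaussian vector $\xi\in\mathbb R^{Lm}$, define
$$y_1=U_1^\top w-VG\xi,\qquad y_2=V\xi .$$
Then $w=U_1y_1+U_2y_2$.

Let $K=3Lm$ and $R=V\lceil\log K\rceil$. Let $v\in\mathbb R^K$ be $(w,y_1,y_2)$ with its coordinates clipped to $[-R,R]$. The hard law $P$ is that of
$$X(t)=a\sum_{j=1}^Kv_j\chi(Kt-j+1),\qquad a=cK^{-q}/R.$$
For a small rational $c$, we have $P\in\mathcal P_q$ and $a\ge m^{-q}\ell^{-O(1)}$.

For any vector $v'=(w',y_1',y_2')$, define the residual $e(v')=w'-U_1y_1'-U_2y_2'$. Given $w$, and with $\Sigma$ random, every coordinate of $y_1$ and $y_2$ is sub-Gaussian with variance proxy $2V^2$. So $\mathbb E\|e(v)\|^2\le CK^3\exp\{-(\log K)^2/4\}$.

Let $\delta=\ell^{-C_1}$, where the constant $C_1$ is chosen below. For large $m$, Markov's inequality shows that with probability at least $0.99$ over $\Sigma$,
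$$\mathbb E\{\|e(v)\|^2\mid\Sigma\}\le\delta.\tag{4}$$

**Simulation of the records.** We now sample a record without knowing a satisfying assignment. First draw its visit times. They select sets $S_0,S_1,S_2$ of coordinates of $w,y_1,y_2$, and it suffices to sample those coordinates.

If $\kappa=J$, they depend only on $\xi$ and at most $\kappa$ blocks of $w$. Lemma S2(c) then gives an exact simulation.

Suppose $\kappa<J$, and put $\beta=J/m\le1/(12\kappa)$. Condition on $S_1$ and on which visits fall in the $y_2$ part of the curve. The columns $u_j=G_{S_1,j}$ satisfy $\|u_j\|^2\le\beta$ and $\sum_ju_ju_j^\top=I$.

The matrix $\Gamma=G_{S_1S_2}G_{S_1S_2}^\top$ is dominated by the sum of $u_ju_j^\top$ over the visits to $y_2$. The summands are independent, have norm at most $\beta$, and have total mean at most $\beta I$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\|\Gamma\|>1/2)\le J(2\mathrm e\beta)^{1/(2\beta)}\le J2^{-\kappa}.$$

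Assume $\|\Gamma\|\le1/2$. The coordinates of $\xi$ outside $S_2$ contribute Gaussian noise with covariance $V^2(I-\Gamma)$ to $(y_1)_{S_1}$. Hence, given $w$ and $\xi_{S_2}$, the vector $(y_1)_{S_1}$ has the law of
$$\{U_1^\top(w+V\zeta/2)\}_{S_1}-VG_{S_1S_2}\xi_{S_2}+\zeta',$$
where $\zeta\sim\mathcal N(0,I)$ and $\zeta'\sim\mathcal N\{0,V^2(3I/4-\Gamma)\}$ are independent. So we need only sample $w_{S_0}$ jointly with $w+V\zeta/2$.

The laws $\mathcal N(0,V^2/4)$ and $\mathcal N(1,V^2/4)$ have total variation distance $p\le1/V$. Write them as $(1-p)\nu+p\nu_0$ and $(1-p)\nu+p\nu_1$. Each noisy coordinate can thus be sampled by consulting its bit of $w$ only when an independent coin with success probability $p$ succeeds.

For one clause, the number of consultations by visits or coins is a sum of independent Bernoulli variables. Its mean is at most $J/(3m)+L/V\le1/2$, so it exceeds $\kappa$ with probability at most $2^{-\kappa}$. If no clause exceeds $\kappa$, Lemma S2(c) supplies the consulted bits exactly.

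The failure events depend only on the times and coins. Over all $n$ subjects, their probability is at most $n(m+J)2^{-\kappa}\le0.02$.

The generator reads at most $2^b$ digits. Each simulated number is either an exactly known rational or is drawn from a continuous law built from Gaussian and uniform variables. Working with $\mathrm{poly}(2^b,m)$ bits reproduces the digits read, except with probability $0.01$.

**Decoding a synthetic curve.** Fix $\Sigma$ satisfying (4). Suppose a law $Q$ satisfies
$$\mathcal E_{\rm mar}(P,Q)\le a\delta,\qquad\mathcal E_{\rm cov}(P,Q)\le a^2\delta m^{-1/2}.\tag{5}$$
Draw $\tilde X\sim Q$ and independent uniform times $\tau_j$ on the $K$ plateaus. Set $\tilde v_j=\tilde X(\tau_j)/a$, and let $\tilde w$ be the first third of $\tilde v$.

Each plateau has length $1/(2K)$. Convexity of $W_2^2$ and independence of the $\tau_j$ give
$$\sum_jW_2^2(v_j,\tilde v_j)\le2K\delta^2,\qquad\sum_{i\ne j}|\mathrm{Cov}(v_i,v_j)-\mathrm{Cov}(\tilde v_i,\tilde v_j)|\le4K^2\delta m^{-1/2}.\tag{6}$$
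By the first bound, the mean vectors of $v$ and $\tilde v$ differ by at most $\delta\sqrt{2K}$ in Euclidean norm. The same holds for their vectors of standard deviations. For $v$, both vectors have norm at most $R\sqrt K$.

In the rest of this step, the exponents in $\ell^{O(1)}$ do not depend on $C_1$. Call a polynomial $\Psi(u)=u^\top Nu+h^\top u+h_0$ *flat* if
$$\|N\|\le\ell^{O(1)},\qquad\max_{i\ne j}|N_{ij}|\le\ell^{O(1)}m^{-1/2},\qquad\|h\|\le\ell^{O(1)}\sqrt m .$$
We have
$$\mathbb E\Psi(v)=\Psi(\mathbb Ev)+\sum_iN_{ii}\mathrm{Var}(v_i)+\sum_{i\ne j}N_{ij}\mathrm{Cov}(v_i,v_j).$$
Comparing these three terms using (6) shows that every flat $\Psi$ satisfies
$$|\mathbb E\Psi(\tilde v)-\mathbb E\Psi(v)|\le\ell^{O(1)}\delta m.\tag{7}$$

The polynomial $\|e(\cdot)\|^2$ is flat. Its diagonal blocks are identities, and its other blocks are $-U_1$, $-U_2$, $G$ and their transposes. By (4) and (7),
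$$\mathbb E\|e(\tilde v)\|^2\le\ell^{O(1)}\delta m.\tag{8}$$

Let $B=A^\top A$. For every $v'=(w',y_1',y_2')$,
$$\|Aw'-\boldsymbol c\|^2=\big\{w'^\top B(U_1y_1'+U_2y_2')-2\boldsymbol c^\top Aw'+\|\boldsymbol c\|^2\big\}+w'^\top Be(v').$$
The polynomial in braces is flat, because $B$ has absolute row sums $\ell^{O(1)}$. The left side vanishes at $v$. Apply (7) to the braces, and bound the last term by Cauchy–Schwarz using (4) and (8). This gives
$$\mathbb E\|A\tilde w-\boldsymbol c\|^2\le\ell^{O(1)}\sqrt\delta\,m .$$

Round $\tilde w$ to a Boolean vector $\bar w$, using values computed to accuracy $1/8$. Each coordinate moves by at most twice its distance to $\{0,1\}$. By (6), $\mathbb E\|\bar w-\tilde w\|^2\le8K\delta^2$.

Choosing $C_1$ large now makes $\mathbb E\|A\bar w-\boldsymbol c\|^2\le\gamma m/10$. By Lemma S2(b), with probability at least $0.9$ we obtain an assignment that violates at most $\gamma m$ clauses.

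**Conclusion.** Under property (ii) with $C$ large, (3) and Markov's inequality show that $\hat Q$ satisfies (5) with probability at least $0.98$.

Under property (i), clip the synthetic curve to $[-aR,aR]$, and call its law $Q$. Clipping changes neither $P$ nor $\bar w$, and it does not increase $D_2$. On this bounded range,
$$\mathcal E_{\rm mar}^2(P,Q)\le2aR\,D_2(P,\hat Q),\qquad\mathcal E_{\rm cov}(P,Q)\le2aR\,D_2(P,\hat Q).$$
So (5) holds once $D_2(P,\hat Q)\le a\delta^2m^{-1/2}/(2R)$. For large $C$, this again has probability at least $0.98$.

The decision procedure simulates the data, runs the generator for its allotted time, and decodes one curve. It accepts if the resulting assignment violates at most $\gamma m$ clauses. It never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability greater than $2/3$.

Its running time is $\mathrm{poly}(2^b,m)$. For the first choice of $n$ this is $2^{o(m_0)}$, contradicting ETH. For the second it is polynomial in $m_0$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

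### A.4 Additional Lemmas

**Lemma S1 (Completion).** Use the notation of Section 4, with $r\ge C$. Fix $f\in\Lambda$ and $x\in\mathcal F_q$. Given $f$ and $r$ recorded visits to $x$ at independent uniform times, a randomized algorithm returns a curve $x'$ with
$$\mathbb E|F_f(x')-F_f(x)|\lesssim\varepsilon(\log r)^{q+2}.$$
If $f$ has bit size $r^{O(1)}$, it returns a step function in time $r^C$, or a spline in $\mathcal F_q(C)$ in time $\exp(C\log^2r)$.

*Proof.* **Curves as paths.** We describe the candidate curves as paths in a layered graph. The graph has a set of states at each knot $j/M$. Each edge crosses one cell and is labeled by a trace value.

For step functions, use one state per knot and one edge for each value in $\mathcal G$.

For smooth curves, use uniform B-splines of degree $q$. Their coefficients lie in $M^{-q}\mathbb Z$, and their $i$th differences are bounded by $CM^{-i}$ for $0\le i\le q$. A state lists the $q$ coefficients shared by adjacent cells, so there are $r^{O(1)}$ states. Each constraint involves at most $q+1$ consecutive coefficients and is therefore a condition on one edge. The $i$th derivative is a convex combination of $M^i$ times the $i$th differences, so every path lies in $\mathcal F_q(C)$.

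In both graphs, some path $s$ is within $C\varepsilon$ of $x$. For splines, extend $x$ beyond $[0,1]$ by Taylor polynomials of degree $q-1$, and round its knot values to $M^{-q}\mathbb Z$ to obtain the coefficients.

**A coarse fit.** Divide $[0,1]$ into equal intervals of length $h\asymp(\log r)/r$, and divide each into $2q$ equal parts. If the constant in $h$ is large, then with probability at least $1-\varepsilon$ every part contains one of the first $\lfloor r/2\rfloor$ visits.

On each interval, interpolate $q$ recorded visits from alternate parts by a polynomial of degree $q-1$. The nodes are $ch$ apart, so the Lagrange basis is bounded. By Taylor's theorem, the resulting curve $x_0$ satisfies $\|x_0-x\|_\infty\lesssim h^q+\varepsilon\lesssim h^q$.

Delete every edge whose label differs from the trace of $x_0$ by more than $Ch^q$. The path $s$ survives.

**Local targets.** A *section* of $f$ is a function $g$ on $[M]\times\mathcal G$ obtained by fixing all but one of its $k$ arguments. There are $r^{O(1)}$ sections. For a dyadic interval $I$ of length $|I|\ge1/M$, put
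$$S_{I,g}(y)=M^{-1}\sum_{\text{cells }j\subseteq I}g(j,\bar y(j)).$$

Let $(j_l,y_l)$, $l\le r'=\lceil r/2\rceil$, be the remaining visits. Define
$$\hat S_{I,g}=S_{I,g}(x_0)+\frac1{r'}\sum_{l:\,j_l\subseteq I}\{g(j_l,y_l)-g(j_l,\bar x_0(j_l))\},$$
omitting the sum when $|I|<1/r$.

The terms in braces are $O(h^q)$. For $|I|\ge1/r$, the bias relative to $S_{I,g}(s)$ is $O(\varepsilon|I|)$, and the variance is $O(h^{2q}|I|/r)$. For $|I|<1/r$, the error is $O(h^q|I|)$. Bernstein's inequality and a union bound show that, with probability at least $1-\varepsilon$,
$$|\hat S_{I,g}-S_{I,g}(s)|\le\Delta\sqrt{|I|}\quad\text{for all }I,g,\qquad\Delta=\frac{Ch^q\log r}{\sqrt r}.\tag{9}$$
Note that $\Delta\asymp\varepsilon(\log r)^{q+1}$.

**A linear program.** A *history* $H$ of $I$ assigns states to the endpoints of $I$ and of all its dyadic ancestors. Introduce nonnegative variables $z(I,H)$. For each cell $I$, also introduce a nonnegative variable $z(I,H,e)$ for each surviving edge $e$ joining its two assigned states.

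Require $\sum_Hz([0,1],H)=1$. If $I$ has halves $I',I''$, and $\sigma$ ranges over the states at its midpoint, require
$$z(I',H\sigma)=z(I'',H\sigma),\qquad\sum_\sigma z(I',H\sigma)=z(I,H).$$
For a cell, require $\sum_ez(I,H,e)=z(I,H)$.

A solution defines a random path $x'$. First draw the states at $0$ and $1$. Then draw midpoint states with probabilities $z(I',H\sigma)/z(I,H)$, continuing independently in the two halves. Finally draw the edges in the same way.

The quantity $z(I,H)\,\mathbb E\{S_{I,g}(x')\mid H\}$ is linear in the edge variables below $(I,H)$. We may therefore add the linear constraints
$$z(I,H)\,\big|\mathbb E\{S_{I,g}(x')\mid H\}-\hat S_{I,g}\big|\le z(I,H)\,\Delta\sqrt{|I|}.\tag{10}$$
By (9), the point mass at $s$ is feasible. We solve the program and draw $x'$. If any step fails, we return the zero curve.

A history has at most $2+\log_2M$ states. So the program has size $r^{O(1)}$ for step functions and $\exp\{O(\log^2r)\}$ for splines.

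**Concentration.** By (9) and (10), every history of positive probability satisfies
$$\big|\mathbb E\{S_{I,g}(x')\mid H\}-S_{I,g}(s)\big|\le2\Delta\sqrt{|I|}.$$
Consider the Doob martingale of $S_{[0,1],g}(x')$, started after the states at $0$ and $1$ are drawn. It starts within $2\Delta$ of $S_{[0,1],g}(s)$.

The quantity $S_{I,g}(s)$ is additive in $I$. Hence revealing the midpoint of $I$ moves the martingale by at most $5\Delta\sqrt{|I|}$. Revealing an edge moves it by $O(h^q/M)=O(\Delta/\sqrt M)$. The squares of these bounds sum to $O(\Delta^2\log r)$.

Azuma's inequality and a union bound give, with probability at least $1-\varepsilon$,
$$\max_g|S_{[0,1],g}(x')-S_{[0,1],g}(s)|\lesssim\Delta\log r .$$
Replacing $s$ by $x'$ in one argument of $f$ at a time bounds $|F_f(x')-F_f(s)|$ by $k$ times this maximum. Finally, $|F_f(s)-F_f(x)|\lesssim\varepsilon$, and the failure events contribute $O(\varepsilon)$ because $f$ is bounded. ∎

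**Lemma S2 (Locally Simulable Encoding).** Let a 3SAT formula have $m$ clauses and at most $d=O(1)$ occurrences of each variable, and let $\kappa\ge1$. In time polynomial in $m$ and $\kappa$, one can construct an integer system $Aw=\boldsymbol c$, with $L\asymp\kappa^4$ unknowns per clause, such that:

(a) $A$ has $O(Lm)$ rows, its absolute row and column sums are $O(L)$, and $\boldsymbol c$ is Boolean.

(b) From any Boolean $w$, one can read off an assignment violating at most $\|Aw-\boldsymbol c\|^2$ clauses.

(c) If the formula is satisfiable, there is a random Boolean solution $w$ with the following property. Any subvector containing at most $\kappa$ unknowns per clause can be sampled in polynomial time from the formula alone.

*Proof.* Put $s=d\kappa+1$. Repeat literals if necessary so that each clause has three, enlarging $d$ accordingly. Given an assignment, draw for each variable $s$ uniform bits, called its *shares*, conditioned to have parity equal to its value.

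For a clause, let $\alpha^1,\alpha^2,\alpha^3$ be copies of the shares of its variables. Complement the first bit of a copy if its literal is unnegated. The parity of $\alpha^i$ is then one exactly when literal $i$ is false.

For $I=(i_1,i_2,i_3)\in[s]^3$, let $z_I=\alpha^1_{i_1}\alpha^2_{i_2}\alpha^3_{i_3}$. The clause holds exactly when $\bigoplus_Iz_I=0$. Draw an $s^3\times s$ Boolean table with independent rows, where row $I$ is uniform subject to having parity $z_I$.

The unknowns of the clause are the copied shares, the table, and the outputs of two-input gates. These gates compute:

- each product $z_I$;
- the running parities along each row;
- the running parities along each column;
- the running parity of the column totals.

A gate with inputs $u,u'$ stores both $o=u\oplus u'$ and $o'=uu'$. For Boolean values, this is equivalent to the single equation $u+u'=o+2o'$.

Add equations stating that row $I$ has parity $z_I$ and that the overall parity is zero. Also require each copied share to agree with the copy at its variable's first occurrence, allowing for complementation. Part (a) follows by counting.

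Attach each equation to its clause, with an agreement equation attached to the later occurrence. Read the variables from their first occurrences. A clause is satisfied whenever all its attached equations hold. A failed equation contributes at least one to $\|Aw-\boldsymbol c\|^2$, which proves (b).

For (c), run the construction with a satisfying assignment. Each stored bit is a function of one of the following:

- one row $I$ and the three shares it indexes;
- one column;
- the column totals.

The requested bits of a clause therefore involve at most $\kappa$ rows, at most $\kappa$ columns, and the totals.

Across all clauses, these rows involve at most $d\kappa<s$ shares of each variable. Those shares are independent and uniform, so we can sample them and then sample the selected rows.

Each table has at least one unselected row and one unselected column. Condition on all shares and on the selected rows. The remaining entries of the selected columns are then independent and uniform. Given these, the totals of the unselected columns are uniform subject only to the overall parity being zero. This description does not involve the assignment, and it gives the required sampler. ∎
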